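# The Limits of Linear-Programming Decoding over Commutative and Quasi-Frobenius Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least redundancy with which linear-programming (LP) decoding can correct every pattern of $\tau n$ symbol errors, as the length $n$ grows, is determined up to an absolute constant factor for every finite Kasch ring. This class contains all finite fields, commutative rings and quasi-Frobenius rings. The answer is $\Theta(\tau+\tau\ln(1/\tau)/\mu)$ per symbol, where $\mu$ is a mean of the dimensions of the simple modules of the ring. Commutative rings have $\mu=1$, and the $m\times m$ matrices over a field have $\mu=m$. Thus no field, however large, improves on the binary field by more than a constant factor. The lower bound holds for every parity-check matrix, with any number of redundant rows. It is also proved that, along a sequence of Kasch rings, LP decoding can approach the Singleton bound if and only if $\mu\to\infty$. The same criterion holds for the pseudodistance on the Gaussian channel with orthogonal modulation. For large $\mu$, both Singleton bounds are approached by explicit low-density parity-check codes.

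**Keywords:** Linear-programming decoding, codes over rings, pseudocodewords, pseudodistance, Singleton bound.

## I. Introduction

*Linear-programming* (LP) decoding [1] replaces the search for the most likely codeword by an optimization over a polytope built from the parity checks. Any codeword it returns is certified to be a maximum-likelihood codeword, and its failures are described exactly by *pseudocodewords* [2]. For suitable binary low-density parity-check (LDPC) codes and expander codes, it corrects a constant fraction of errors [3], [4].

Flanagan, Skachek, Byrne and Greferath [5] extended the decoder to linear codes over any finite ring. They gave polynomial-size descriptions of its polytope and asked for further bounds on the pseudodistance. There are good reasons to expect a gain from a larger alphabet. Nonbinary LDPC codes can outperform binary ones under iterative decoding [6]. Moreover, correcting a fraction $\tau$ of errors costs a binary code a relative redundancy of order $\tau\ln(1/\tau)$, while a Reed–Solomon code needs only the Singleton value $2\tau$. How much of this gain survives under LP decoding, and over which rings?

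Lower bounds on nonbinary pseudoweights appear in [7], [8]. Skachek [9] showed that an LP decoder for nonbinary expander codes corrects errors up to about a quarter of the designed distance. Recently, Apte *et al.* [10] analyzed the decoder of [5] on cycle codes with random errors. In the other direction, a binary code of large dual distance has small pseudoweight for every parity-check matrix [11]. Codes close to the Singleton bound can be decoded by combinatorial algorithms [12]–[14] and by semidefinite programming [15]. These results do not determine the best trade-off available to the decoder of [5].

In this work we show that the trade-off is governed by one invariant of the ring, its *mean degree* $\mu$. Let $r(\tau)$ be the least asymptotic relative redundancy at which LP decoding corrects all patterns of $\tau n$ errors, where $0<\tau<1/2$. We prove that

$$
2\tau+\frac{\tau}{3\mu}\ln\frac1{2\tau}\;\le\; r(\tau)\;\le\;\min\Big\{K_0\,\tau\Big(1+\frac1\mu\ln\frac1\tau\Big),\;\;2\tau+K_0\,\mu^{-1/14}\Big\},
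\tag{1}
$$

with an absolute constant $K_0$. The upper bounds hold for all finite rings. The lower bound holds for all finite Kasch rings, which include the commutative and the quasi-Frobenius rings.

Over every field and every ring $\mathbb Z_q$, therefore, the redundancy has the binary order $\tau\ln(1/\tau)$. Adding redundant checks does not change this, and neither does merging groups of $o(n)$ checks into stronger local codes. In contrast, the ring of $m\times m$ binary matrices approaches the Singleton bound as $m$ grows, although it has the same additive group as $\mathrm{GF}(2^{m^2})$.

We obtain the same dichotomy for the additive white Gaussian noise (AWGN) channel with orthogonal modulation. When $\mu$ is large, we construct LDPC codes of rate at least $1-\delta-\varepsilon$ whose squared pseudodistance is at least $\delta n\Delta^2$, where $\Delta$ is the minimum distance of the constellation. This construction applies to every constellation whose ratio of largest to smallest distance is at most a prescribed constant.

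Several ideas are borrowed. The pseudocodewords in the lower bound generalize those of [11, Lemma 3.4], and the repeated shortening resembles the argument of [16] for locally recoverable codes. The bound itself is analogous to the one for $\ell_1$-minimization over the reals [17], whose proof uses volume. The first upper bound in (1) adapts an expander argument from [18]. The second uses codes in the style of [12]–[14], together with an eigenvalue argument related to [19]. The AWGN construction uses the high-dimensional expanders of [20]; such objects were applied to list decoding in [21].

Section II fixes notation and defines $\mu$. The lower bound is proved in Section III. Section IV explains how integer matrices give parity checks over a ring. Sections V and VI prove the two upper bounds in (1), and Section VII treats the AWGN channel. The results are combined in Section VIII, and open questions are listed in Section IX.

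## II. General Settings

### A. Codes and the Decoder

Throughout, $\mathfrak R$ is a ring with identity and with $q\ge2$ elements. A matrix $H$ over $\mathfrak R$, with columns indexed by $\mathcal I=\{1,\dots,n\}$ and rows by a finite set $\mathcal J$, defines the code

$$
\mathcal C=\Big\{c\in\mathfrak R^n:\ \sum_{i}c_iH_{j,i}=0\ \text{ for all } j\in\mathcal J\Big\}.
$$

The rows may be dependent. The *redundancy* of the code is $\operatorname{red}(\mathcal C)=n-\log_q|\mathcal C|$.

Let $f=(f_1,\dots,f_n)$ be a tuple of probability distributions on $\mathfrak R$. We write $f\in\mathcal Q(H)$ if, for each row $j$, there is a random word $b\in\mathfrak R^n$ which always satisfies check $j$ and has $b_i\sim f_i$ for all $i$. If $H$ has no zero column, this is the polytope of [5], with the auxiliary variables projected out and the probability of the symbol $0$ included. Positions outside a check may be filled in independently. A codeword is identified with its tuple of point masses.

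For the lower bound we also allow a tighter relaxation. We write $f\in\mathcal Q_\ell(H)$ if every set of at most $\ell$ checks is satisfied simultaneously by some random word with marginals $f_i$. Thus $\mathcal Q_1=\mathcal Q$. If a Tanner code has component codes with at most $\ell$ checks each, then $\mathcal Q_\ell$ is contained in the polytope used for it in [4], [9].

On the $q$-ary symmetric channel, the decoder receives $y\in\mathfrak R^n$ and minimizes $\sum_i(1-f_i(y_i))$ over the polytope. The polytope *corrects $t$ errors* if every codeword $c$ is the unique minimizer whenever $y$ is within Hamming distance $t$ of $c$. The minimum Hamming distance of $\mathcal C$ then exceeds $2t$.

Translation by a codeword preserves the polytope, so it suffices to consider $c=0$. Put

$$
x_i=1-f_i(0),\qquad x(S)=\sum_{i\in S}x_i .
$$

Then $t$ errors are corrected if and only if

$$
\sum_{i\in S}f_i(y_i)\;<\;x(\mathcal I\setminus S)
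\tag{2}
$$

for every $f$ in the polytope with $x\ne0$, and every $y$ whose support $S$ has size at most $t$. We define

$$
r(\tau)=\liminf_{n\to\infty}\ \frac1n\min\big\{\operatorname{red}(\mathcal C):\ \mathcal Q(H)\text{ corrects }\lfloor\tau n\rfloor\text{ errors}\big\}.
$$

A family of matrices is *explicit* if it can be constructed in time polynomial in $n$ when the ring and the other parameters are fixed.

### B. Pseudodistance

Let $\mathcal M:\mathfrak R\to\mathbb R^l$ be an injective modulation mapping, and let $\Delta$ and $\Delta_{\max}$ be the smallest and largest distances between its signals. On the AWGN channel the decoder minimizes $\sum_{i,\alpha}f_i(\alpha)|y_i-\mathcal M(\alpha)|^2$. For a codeword $c$ and a point $f\ne c$ of $\mathcal Q(H)$, put

$$
a_i=\sum_\alpha f_i(\alpha)\,|\mathcal M(\alpha)-\mathcal M(c_i)|^2,\qquad
v_i=\sum_\alpha f_i(\alpha)\,\big(\mathcal M(\alpha)-\mathcal M(c_i)\big).
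$$

If $y_i=\mathcal M(c_i)+\eta_i$, the cost of $f$ exceeds that of $c$ by $\sum_ia_i-2\sum_i\langle\eta_i,v_i\rangle$. The *minimum pseudodistance* [22], [8] is given by

$$
d_{\rm eff}^2(H)=\inf_{c,\;f\ne c}\ \frac{(\sum_ia_i)^2}{\sum_i|v_i|^2}.
\tag{3}
$$

Every noise vector of norm less than $d_{\rm eff}/2$ is corrected.

For orthogonal modulation all signal distances equal $\Delta$, and we write $w(H)=d_{\rm eff}^2/\Delta^2$. We define $r_G(\delta)$ in the same way as $r(\tau)$, using the requirement $w(H)\ge\delta n$.

**Lemma 2.1.** *The minimum Hamming distance of $\mathcal C$ is at least $w(H)$. If $4t<w(H)$, then $\mathcal Q(H)$ corrects $t$ errors.*

*Proof.* For the first claim, let $f$ in (3) be a codeword. For the second, let $y\in\mathfrak R^n$ be within distance $t$ of $c$. Its modulated image lies within $\Delta\sqrt t<d_{\rm eff}/2$ of the image of $c$. At this received point the AWGN cost equals $\Delta^2\sum_i(1-f_i(y_i))$. ∎

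### C. The Mean Degree of a Ring

Let $V$ be a simple right $\mathfrak R$-module. Its endomorphism ring $F_V$ is a finite division ring, and hence a field. The *degree* of $V$ is its dimension over $F_V$.

Fix a composition series of right ideals $0=X_0\subset X_1\subset\dots\subset X_g=\mathfrak R$, with factors $V_a=X_a/X_{a-1}$.

**Definition 2.1.** The *mean degree* of $\mathfrak R$ is

$$
\mu=\frac{\log q}{\sum_{a=1}^g\log|F_{V_a}|}.
$$

This is the harmonic mean of the degrees of the $V_a$, with weights $\log_q|V_a|$. By the Jordan–Hölder theorem it does not depend on the series. We denote the largest degree by $m_*$.

The ring is *(right) Kasch* if every simple right module is isomorphic to a right ideal. Finite commutative, local and quasi-Frobenius rings are Kasch [23, §§8, 15].

**Example 2.1.** The simple modules of a commutative ring are its residue fields, so $\mu=m_*=1$. The ring of $m\times m$ matrices over a field $F$ is a direct sum of $m$ right ideals isomorphic to $F^m$. It is Kasch, with $\mu=m_*=m$.

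## III. A Lower Bound on the Redundancy

We show that if every check can be satisfied by adjusting any one of many disjoint sets of positions, then there is a pseudocodeword close to the received word. A successful decoder must therefore have a constraint involving few positions. We shorten the code on those positions and repeat.

**Lemma 3.1.** *Let $(U_i)_{i\in N}$ be a finite family of subspaces with finite-dimensional sum $U$, and let $k$ be a positive integer. Suppose that, for every subspace $Z\subseteq U$, at least $k(\dim U-\dim Z)$ of the $U_i$ are not contained in $Z$. Then $N$ can be partitioned into $k$ possibly empty sets $B$, each with $\sum_{i\in B}U_i=U$.*

*Proof.* The function $\psi(B)=\dim\sum_{i\in B}U_i$ is integer-valued, monotone and submodular, with $\psi(\emptyset)=0$. Hence

$$
\operatorname{rk}(B)=\min_{B'\subseteq B}\big(\psi(B')+|B\setminus B'|\big)
$$

is the rank function of a matroid on $N$ [24, §11.1]. Clearly $\operatorname{rk}\le\psi$. If $B'$ attains the minimum, the hypothesis gives

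$$
|N\setminus B|=|N\setminus B'|-|B\setminus B'|\ge k\big(\dim U-\psi(B')\big)-|B\setminus B'|\ge k\big(\dim U-\operatorname{rk}(B)\big).
$$

Taking $B=N$ shows that $\operatorname{rk}(N)=\dim U$.

Edmonds' theorem [25] states that a matroid has $k$ disjoint bases if $|N\setminus B|\ge k(\operatorname{rk}(N)-\operatorname{rk}(B))$ for all $B$. Each base $B$ has $\psi(B)\ge\operatorname{rk}(B)=\dim U$. The unused elements may be added to any one base. ∎

Fix a minimal right ideal $V$ of $\mathfrak R$, of degree $m$. Right multiplication by a ring element is an $F_V$-linear map on $V$. For $J\subseteq\mathcal J$ and $N\subseteq\mathcal I$, define

$$
U_{J,i}=\{(vH_{j,i})_{j\in J}:v\in V\},\qquad U_J(N)=\sum_{i\in N}U_{J,i},\qquad \rho(N)=\dim_{F_V}U_{\mathcal J}(N).
$$

In particular, $|\mathcal C\cap V^n|=|F_V|^{mn-\rho(\mathcal I)}$.

**Proposition 3.2.** *Let $N\subseteq\mathcal I$ and $k\ge2$. Suppose that, for every set $J$ of at most $\ell$ rows, $N$ can be partitioned into $k$ sets $B$ with $U_J(B)=U_J(N)$. Let $y\in V^n$ be supported in $N$. Define $f_i$ to be the point mass at $0$ for $i\notin N$, and*

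$$
f_i=\Big(1-\frac2k\Big)\,(\text{point mass at }y_i)+\frac2k\,(\text{uniform distribution on }V)\qquad\text{for } i\in N .
$$

*Then $f\in\mathcal Q_\ell(H)$.*

*Proof.* Fix $J$ and its partition. Choose two of the $k$ parts uniformly at random, and let $T$ be their union.

Consider the words in $V^n$ which agree with $y$ outside $T$ and satisfy the checks in $J$. Such words exist, because the syndrome of $y$ lies in $U_J(N)=U_J(T)$. They form a coset of the space $Y$ of solutions in $V^n$ supported in $T$. Choose $b$ uniformly from this coset.

If $i\in T$, then $T\setminus\{i\}$ contains one of the two parts. Any value in $V$ at position $i$ therefore extends to an element of $Y$, and so $b_i$ is uniform on $V$. Each $i\in N$ belongs to $T$ with probability $2/k$. Thus $b_i\sim f_i$ for all $i$. ∎

**Proposition 3.3.** *Suppose that $\mathcal Q_\ell(H)$ corrects $t\ge15\ell m$ errors. Let $s$ be an integer with $2t\le s\le n$ which is smaller than the minimum distance of $\mathcal C$. Then*

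$$
\rho(\mathcal I)\ge(s-\ell)m+\frac t3\ln\frac ns .
$$

*Proof.* We first show that every $N$ with $|N|\ge s$ has a proper subset $N'$ such that, for some integer $u$ with $1\le u\le\ell m$,

$$
\rho(N)-\rho(N')\ge u,\qquad \ln\frac{|N|}{|N'|}\le\frac{3u}t .
\tag{4}
$$

Put $k=\lceil2|N|/t\rceil$. Since $|N|\ge2t$, we have $4\le k\le5|N|/(2t)$.

Suppose that the hypothesis of Proposition 3.2 holds, and take $y\in V^n$ of weight $t$ supported in $N$. For this received word, the resulting point $f$ has cost at most $2|N|/k\le t$. It differs from the zero codeword, whose cost is $t$. This contradicts the correction of $t$ errors.

By Lemma 3.1, there are therefore a set $J$ of at most $\ell$ rows and a subspace $Z\subseteq U_J(N)$, of some codimension $u$, such that fewer than $ku$ positions of $N$ lie outside

$$
N'=\{i\in N:U_{J,i}\subseteq Z\}.
$$

Necessarily $1\le u\le\ell m$ and $N'\ne N$. Projection onto the coordinates in $J$ maps $U_{\mathcal J}(N)$ onto $U_J(N)$, and maps $U_{\mathcal J}(N')$ into $Z$. This gives the first inequality in (4).

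For the second, put $\theta=5u/(2t)\le1/6$. Then $|N'|\ge(1-\theta)|N|$, and $-\ln(1-\theta)\le\theta/(1-\theta)\le3u/t$.

Starting from $N_0=\mathcal I$, apply (4) repeatedly. We obtain sets $N_0\supset N_1\supset\dots\supset N_{p+1}$ with $|N_p|\ge s>|N_{p+1}|$, and integers $u_0,\dots,u_p$ with

$$
u_0+\dots+u_p\ge\frac t3\ln\frac ns .
$$

No nonzero codeword is supported on $s$ positions, so $\rho(N_p)\ge sm$. Hence $\rho(\mathcal I)\ge sm+u_0+\dots+u_{p-1}$. The result follows because $u_p\le\ell m$. ∎

**Theorem 3.4.** *Let $H$ be any parity-check matrix over a finite Kasch ring. Suppose that $\mathcal Q_\ell(H)$ corrects $t\ge15\ell m_*$ errors. Let $s$ be an integer with $2t\le s\le n$ which is smaller than the minimum distance of $\mathcal C$; the choice $s=2t$ is allowed whenever $2t\le n$. Then*

$$
\operatorname{red}(\mathcal C)\;\ge\; s-\ell+\frac{t}{3\mu}\ln\frac ns .
$$

*Proof.* Reduction modulo $X_{a-1}$ maps the group $\mathcal C\cap X_a^n$ into $\{v\in V_a^n:vH^T=0\}$, with kernel $\mathcal C\cap X_{a-1}^n$. Since $\mathfrak R$ is Kasch, $V_a$ is isomorphic to a minimal right ideal $V$, and the target has $|\mathcal C\cap V^n|$ elements. Proposition 3.3 now gives

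$$
\log\frac{|\mathcal C\cap X_a^n|}{|\mathcal C\cap X_{a-1}^n|}\le(n-s+\ell)\log|V_a|-\Big(\frac t3\ln\frac ns\Big)\log|F_{V_a}| .
$$

Sum over $a$ and divide by $\log q$. ∎

**Example 3.1.** Over a field the bound does not involve $q$, which may grow arbitrarily with $n$. If $\ell=o(n)$ and $n/10$ errors are corrected, the rate is below $0.747$ for large $n$. Reed–Solomon codes correct that many errors at rate $0.8$ under algebraic decoding.

For an $[n,k]$ maximum distance separable (MDS) code with $0<k<n$, the choices $s=n-k$ and $\ell=1$ give $t\le\max\{14,3n/k\}$ for every parity-check matrix.

## IV. Parity Checks from Integer Matrices

Our constructions divide each ring symbol into pieces. The mean degree measures how finely this can be done.

**Lemma 4.1.** *Let $\mathfrak R$ be any finite ring and $M$ a positive integer.*

1. *There is a left ideal $A$ with $\log_q|A|\le1/M+1/\mu$ such that $\mathfrak R$ embeds in $A^M$ as a left module.*
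2. *There is a decomposition of left modules $\mathfrak R\cong A^M\oplus A'$ with $\log_q|A'|\le M/\mu$.*

*Proof.* We use the decomposition into principal indecomposable modules [26, §§21, 25]. There are primitive idempotents $e_k$ and positive integers $m_k$ with $\mathfrak R\cong\bigoplus_k(\mathfrak Re_k)^{m_k}$, such that each simple right module $V$ is the unique simple quotient of exactly one $e_k\mathfrak R$.

The group $Ve_k\cong\operatorname{Hom}(e_k\mathfrak R,V)$ has $|F_V|$ elements for that index, and is zero for the others. The functor $X\mapsto Xe_k$ is exact. Applying it to the composition series gives

$$
\prod_k|\mathfrak Re_k|=\prod_a|F_{V_a}|=q^{1/\mu}.
$$

Take $A=\bigoplus_k(\mathfrak Re_k)^{\lceil m_k/M\rceil}$ for part 1, and $A=\bigoplus_k(\mathfrak Re_k)^{\lfloor m_k/M\rfloor}$ for part 2. ∎

Every left-linear map $\mathfrak R\to\mathfrak R$ is right multiplication by a ring element. Hence, if $\phi_1,\dots,\phi_n$ are left-linear maps from $\mathfrak R$ into a left ideal, the equation $\sum_i\phi_i(c_i)=0$ is a single parity check.

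In part 2 of the lemma, each symbol has $M$ coordinates in $A$. *Any system of at most $M$ homogeneous linear equations with integer coefficients in these coordinates is therefore a single parity check.* So is the requirement that the $A'$-component of a given symbol be zero.

We use the following form of the Gilbert–Varshamov bound, proved in the Appendix.

**Proposition 4.2.** *There exist integer matrices with the following properties for every left $\mathfrak R$-module $A$.*

1. *If $8$ divides $D$, there is a $D\times(D/4)$ matrix $G$ such that $Gu$ has more than $D/8$ nonzero entries for every nonzero $u\in A^{D/4}$.*
2. *For positive integers $h,\nu$ and $0<\gamma<1$, there is a matrix $G'$ with $h\nu$ columns and at most $(\gamma h+2)\nu$ rows such that every nonzero $u\in(A^h)^\nu$ with $G'u=0$ has more than $\gamma\nu$ nonzero blocks.*

## V. Codes with Redundancy of Optimal Order

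The next lemma is a standard existence statement for lossless expanders. Its proof is also in the Appendix.

**Lemma 5.1.** *Let $1\le t\le n/2$, $D=200\lceil1+\ln(n/t)\rceil$ and $L=2000Dt$. There is a bipartite multigraph with left vertex set $\mathcal I$, left degree $D$ and $L$ right vertices, in which every $S\subseteq\mathcal I$ with $|S|\le2t$ has at least $0.99D|S|$ neighbors.*

**Theorem 5.2.** *There is an absolute constant $K_0$ such that, over every finite ring and for all $1\le t\le n/2$, some $\mathcal Q(H)$ corrects $t$ errors with*

$$
\operatorname{red}(\mathcal C)\le K_0\,t\Big(1+\frac1\mu\ln\frac nt\Big).
$$

*Proof.* Take the graph of Lemma 5.1, and apply Lemma 4.1(1) with $M=D/4$. Composing the embedding with the matrix $G$ gives left-linear maps $\phi_1,\dots,\phi_D:\mathfrak R\to A$. More than $D/8$ of them are nonzero on each nonzero symbol.

Label the edges at position $i$ by $(i,1),\dots,(i,D)$. Each right vertex imposes the check $\sum\phi_a(c_i)=0$, summed over its edges $(i,a)$. Then

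$$
\operatorname{red}(\mathcal C)\le L\log_q|A|\le8000t+2000Dt/\mu ,
$$

which has the required order.

Let $f\in\mathcal Q(H)$ with $x\ne0$, and let $p_{i,a}$ be the probability under $f_i$ that $\phi_a$ is nonzero. Then $p_{i,a}\le x_i$ and $\sum_ap_{i,a}\ge Dx_i/8$.

Renumber the positions so that $x_1\ge\dots\ge x_n$. Divide them into consecutive sets $S_0,S_1,\dots$ of size $t$, the last possibly smaller, and order the edges lexicographically. At each check adjacent to $S_0$, call the first edge *leading* and the others *trailing*. Every edge at $S_0$ is of one of these two kinds.

A sum which is zero cannot have exactly one nonzero term. So the value of $p$ on a leading edge is at most its sum over the trailing edges of the same check. It follows that

$$
\frac D8\,x(S_0)\le\sum_{i\in S_0}\sum_ap_{i,a}\le2\sum_{(i,a)\text{ trailing}}x_i .
\tag{5}
$$

For $s\le t$, the first $s$ positions have at most $0.01Ds$ trailing edges. By partial summation, $S_0$ contributes at most $0.01D\,x(S_0)$ to the last sum in (5).

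For $k\ge1$, the expansion of $S_0\cup S_k$ shows that $S_k$ has at most $0.02Dt$ trailing edges. Each contributes at most $x(S_{k-1})/t$.

The last sum in (5) is therefore at most $0.03D\,x(\mathcal I)$, and $x(S_0)\le0.48\,x(\mathcal I)$. For every $y$ whose support $S$ has size at most $t$, we obtain $\sum_{i\in S}f_i(y_i)\le x(S)<x(\mathcal I\setminus S)$. This is (2). ∎

## VI. Approaching the Singleton Bound

### A. Set Systems and the Base Code

A *$(d,D)$-system* is a family $\mathcal E$ of $d$-subsets of $\mathcal I$, with repetition allowed, such that each position lies in exactly $D$ of them.

For a real vector $x$ indexed by $\mathcal I$ or by $\mathcal E$, let $\bar x$ be the mean of its entries and $\|x\|^2$ the mean of their squares. Inner products are normalized in the same way. Define

$$
(Bx)_\sigma=\frac1d\sum_{i\in\sigma}x_i,\qquad(B^*z)_i=\frac1D\sum_{\sigma\ni i}z_\sigma,\qquad W=B^*B .
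$$

The operators $B$ and $B^*$ are adjoint and preserve means. The system is *$\lambda$-expanding* if $\|Bx-\bar x\|\le\lambda\|x-\bar x\|$ for all $x$. In that case $\|Wx-\bar x\|\le\lambda^2\|x\|$.

**Lemma 6.1.** *In a $\lambda$-expanding system, suppose that $x\ge0$ and $\gamma x\le Wx$ entrywise, where $\gamma>\lambda^2$. Then $\|x\|^2\le\bar x^2/(\gamma-\lambda^2)$.*

*Proof.* We have $\gamma\|x\|^2\le\langle x,Wx\rangle=\|Bx\|^2\le\bar x^2+\lambda^2\|x\|^2$. ∎

Fix $0<\varepsilon\le\beta\le1-2\varepsilon$, and put $h=\lceil1/\varepsilon\rceil$. A *base word* over a module $A$ assigns a block $u_{i,\sigma}\in A^h$ to each pair $i\in\sigma$. Its $i$-th symbol is $u_i=(u_{i,\sigma})_{\sigma\ni i}\in A^{hD}$. Proposition 4.2(2) provides two kinds of constraint.

- $(\mathrm V_i)$ consists of at most $3\varepsilon hD\le hD$ equations. They force $u_i$ to be zero or to have more than $\varepsilon D$ nonzero blocks.
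- $(\mathrm E_\sigma)$ consists of at most $(\beta+2\varepsilon)hd\le hd$ equations. They force $(u_{i,\sigma})_{i\in\sigma}$ to be zero or to have more than $\beta d$ nonzero blocks.

In total there are at most $(\beta+5\varepsilon)nhD$ equations in $nhD$ unknowns.

For a positive integer $L$, apply Lemma 4.1(2) with $M=LhD$. The $A^M$-components of a word in $\mathfrak R^n$ then form $L$ base words. Let $\mathcal C_L$ consist of the words whose $A'$-components vanish and whose $L$ base words satisfy all the constraints. Then

$$
\operatorname{red}(\mathcal C_L)\le(\beta+5\varepsilon+M/\mu)\,n .
\tag{6}
$$

### B. Hard Decisions

**Theorem 6.2.** *There is an absolute constant $K_0$ such that, over every finite ring and for every $0<\tau<1/2$, there is an explicit infinite family of matrices $H$ for which $\mathcal Q(H)$ corrects $\lfloor\tau n\rfloor$ errors and*

$$
\operatorname{red}(\mathcal C)\le(2\tau+K_0\mu^{-1/14})\,n .
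$$

*The row and column weights are bounded independently of $n$.*

*Proof.* Put $\varepsilon=\mu^{-1/14}$ and $\beta=2\tau+\varepsilon$. If $\beta>1-2\varepsilon$, the identity matrix suffices.

Otherwise, take explicit bipartite Ramanujan graphs of degree $d$, which exist whenever $d-1$ is a prime congruent to $1$ modulo $4$ [27]. The neighborhoods of the vertices on one side form a $(2/\sqrt d)$-expanding $(d,d)$-system. Choose $d=O(\varepsilon^{-12})$ so that the system is $\lambda$-expanding with $\lambda=\varepsilon^6/10$.

We use the code $\mathcal C_1$, for which $M=hd=O(\varepsilon^{-13})$. The matrix $H$ has one row for each $(\mathrm V_i)$, one for each $(\mathrm E_\sigma)$, and one for each $A'$-component. The redundancy bound follows from (6).

Let $f\in\mathcal Q(H)$ with $x\ne0$. Each $f_i$ is supported on elements of $A^M$ which satisfy $(\mathrm V_i)$. Let $p_{i,\sigma}$ be the probability under $f_i$ that block $\sigma$ is nonzero. For the random word $b$ attached to check $(\mathrm E_\sigma)$, let $z_\sigma$ be the probability that $(b_{i,\sigma})_{i\in\sigma}\ne0$. Then

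$$
p_{i,\sigma}\le\min\{x_i,z_\sigma\},\qquad
\beta z_\sigma\le\frac1d\sum_{i\in\sigma}p_{i,\sigma},\qquad
\varepsilon x_i\le\frac1d\sum_{\sigma\ni i}p_{i,\sigma}.
\tag{7}
$$

Hence $\varepsilon z\le Bx$ and $\varepsilon x\le B^*z$, so that $\varepsilon^2x\le Wx$. Lemma 6.1 gives $\|x\|\le1.5\,\bar x/\varepsilon$. Also $\|z\|\le\|x\|/\varepsilon$.

Let $y$ have support $S$ with $|S|\le\tau n$. Let $x'$ be $x$ with the entries in $S$ replaced by zero, and let $\omega=x(\mathcal I\setminus S)/n$ be its mean. By (7),

$$
\beta z_\sigma\le(Bx')_\sigma+(B\mathbf 1_S)_\sigma z_\sigma .
$$

Since $\beta-\tau=\tau+\varepsilon$, this implies

$$
(\tau+\varepsilon)z_\sigma\le\omega+\xi_\sigma,\qquad
\xi_\sigma=\big|(Bx')_\sigma-\omega\big|+\Big|(B\mathbf 1_S)_\sigma-\frac{|S|}n\Big|\,z_\sigma .
\tag{8}
$$

Expansion and the Cauchy–Schwarz inequality give $\bar\xi\le\lambda\|x\|+\lambda\|z\|\le3\lambda\bar x/\varepsilon^2$. Averaging (8) gives $\varepsilon^2\bar x\le\varepsilon\bar z\le\omega+\bar\xi$. Together these yield $\bar\xi\le0.3\,\varepsilon^2(\omega+\bar\xi)$. As $\bar x>0$, we conclude that

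$$
\omega>0,\qquad\bar\xi\le\varepsilon^2\omega/2 .
$$

Now let $i\in S$ with $f_i(y_i)>0$. The symbol $y_i$ has more than $\varepsilon d$ nonzero blocks $\sigma$, and $f_i(y_i)\le z_\sigma$ for each of them. Averaging (8) over these blocks gives

$$
(\tau+\varepsilon)f_i(y_i)\le\omega+(B^*\xi)_i/\varepsilon .
$$

This inequality also holds when $f_i(y_i)=0$. Summing over $S$, we obtain

$$
(\tau+\varepsilon)\sum_{i\in S}f_i(y_i)\le\tau n\omega+n\bar\xi/\varepsilon\le(\tau+\varepsilon/2)\,n\omega ,
$$

which proves (2). ∎

## VII. Nearly MDS Pseudodistance

The preceding proof bounds the probability of one wrong symbol at each position. On the AWGN channel many wrong symbols can be favored at once, so we must bound their total probability $x_i$. The inequality $\varepsilon^2x\le Wx$ is too weak for this. We raise its constant almost to $\beta$ by using a different set system and adding redundant checks.

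The *pair graph* of a family of equal-sized sets is the weighted graph on their union in which $\{i,i'\}$ has weight equal to the number of sets containing both points. The *link* of $i$ in $\mathcal E$ is the family $\{\sigma\setminus\{i\}:i\in\sigma\in\mathcal E\}$.

**Theorem 7.1** (Kaufman and Oppenheim [20]). *For every $d\ge3$ there are an integer $D$ and an explicit infinite family of $(d,D)$-systems with the following property. The random walks on the pair graph of the system, and on the pair graph of every link, have second largest eigenvalue at most $1/d$.*

These systems are the top faces of the coset complexes in [28, Theorem 5.7], for a prime $p\ge4d^2$. The number $D$ is the common order of the subgroups defining the complex.

Choose a uniformly random set in the system, or in a link, and let $d'$ be its size. Let $i,i'$ be distinct random elements of it. For any vector $x$, the eigenvalue bound gives $\operatorname{Cov}(x_i,x_{i'})\le\operatorname{Var}(x_i)/d$. The average of $x$ over the set thus has variance at most $(1/d'+1/d)\operatorname{Var}(x_i)$.

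It follows that the system is $\lambda$-expanding with $\lambda^2=2/d$. Since a $0/1$ variable has variance at most $1/4$, it also follows that, for every $T\subseteq\mathcal I$ and a uniformly random $\sigma$ containing a given position $i$,

$$
\mathbb E\,(B\mathbf 1_T)_\sigma=(W\mathbf 1_T)_i,\qquad\operatorname{Var}\,(B\mathbf 1_T)_\sigma\le1/d .
\tag{9}
$$

The *star constraint* at $i$ consists of $(\mathrm V_i)$ and all $(\mathrm E_\sigma)$ with $\sigma\ni i$. It has at most $(d+1)hD$ equations.

**Lemma 7.2.** *Use a system from Theorem 7.1 with $d\ge\varepsilon^{-3}$. Let $u$ be a base word which satisfies the star constraint at $i$ and has $u_i\ne0$. If $T$ contains every position where $u$ has a nonzero symbol, then $(W\mathbf 1_T)_i\ge\beta-\varepsilon$.*

*Proof.* More than a fraction $\varepsilon$ of the sets $\sigma\ni i$ have $u_{i,\sigma}\ne0$, and each of them has $(B\mathbf 1_T)_\sigma>\beta$. If $(W\mathbf 1_T)_i<\beta-\varepsilon$, then (9) and Chebyshev's inequality bound this fraction by $1/(d\varepsilon^2)\le\varepsilon$, a contradiction. ∎

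**Theorem 7.3.** *For all $\varepsilon>0$ and $\kappa\ge1$ there is a number $\mu_0$ with the following property. Let $\mathfrak R$ be any finite ring with $\mu\ge\mu_0$, and let $0<\delta<1$. There is an explicit infinite family of matrices $H$, with row and column weights bounded in terms of $\varepsilon$ and $\kappa$, such that:*

1. *$\operatorname{red}(\mathcal C)\le(\delta+9\varepsilon)n$;*
2. *$d_{\rm eff}^2(H)\ge\delta n\Delta^2$ for every modulation mapping with $\Delta_{\max}\le\kappa\Delta$;*
3. *$\mathcal Q(H)$ corrects $\lfloor\delta n/2\rfloor$ errors.*

*Proof.* Put $\beta=\delta+3\varepsilon$. If $\beta>1-2\varepsilon$, the identity matrix suffices. Otherwise $\varepsilon<1/5$. Take the systems of Theorem 7.1, with

$$
d=\big\lceil\max\{\varepsilon^{-3},4\kappa^2/\varepsilon\}\big\rceil,\qquad k=\lceil\log_2(1/\varepsilon)\rceil,\qquad L=k(d+1).
$$

We use the code $\mathcal C_L$, and put $M=LhD$ and $\mu_0=M/\varepsilon$. Part 1 follows from (6).

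For $\Pi\in\{0,1\}^{k\times L}$ and $c\in\mathfrak R^n$, the rows of $\Pi$ specify $k$ sums of the $L$ base words of $c$. Denote these $k$ words by $\Pi c$. Check $(i,\Pi)$ requires each of them to satisfy the star constraint at $i$. It comprises at most $k(d+1)hD=M$ equations, and so is a single parity check.

Let $H$ consist of all these checks, together with the checks on the $A'$-components. It defines $\mathcal C_L$, since a row of $\Pi$ can select any one base word, and sums of solutions are solutions. Its row weights are at most $dD$, and its column weights are at most $1+2^{kL}dD$.

Let $f\in\mathcal Q(H)$ with $x\ne0$. Let $b$ be the random word attached to check $(i,\Pi)$, and let $T$ be its support. By Lemma 7.2, $(W\mathbf 1_T)_i\ge\delta+2\varepsilon$ whenever $\Pi b_i\ne0$. Since $\mathbb E\,\mathbf 1_T=x$, we get

$$
(\delta+2\varepsilon)\Pr_{\alpha\sim f_i}[\Pi\alpha\ne0]\le(Wx)_i .
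$$

For a fixed nonzero $\alpha\in A^M$ and a uniformly random $\Pi$, we have $\Pi\alpha=0$ with probability at most $2^{-k}\le\varepsilon$. Average over $\Pi$, and note that $(1-\varepsilon)(\delta+2\varepsilon)\ge\delta+\varepsilon$. This gives

$$
\gamma x\le Wx,\qquad\text{where }\gamma=\delta+\varepsilon .
$$

Put $\xi=|Wx-\bar x|/\gamma$, entrywise. Since $\lambda^2=2/d\le\gamma/2$, Lemma 6.1 and expansion give

$$
x_i\le\frac{\bar x}\gamma+\xi_i,\qquad\|\xi\|\le\frac{\lambda^2\|x\|}\gamma,\qquad\|x\|^2\le\frac{2\bar x^2}\gamma .
\tag{10}
$$

For part 2, let $c$ be any codeword and $f\ne c$. By translation invariance, (10) holds with $x_i=1-f_i(c_i)$. The quantities in (3) satisfy $\Delta^2x_i\le a_i\le\kappa^2\Delta^2x_i$, and the Cauchy–Schwarz inequality gives $|v_i|^2\le x_ia_i$. Therefore

$$
\frac1n\sum_i|v_i|^2\le\frac{\bar x\,\bar a}\gamma+\kappa^2\Delta^2\|\xi\|\,\|x\|
\le\frac{\bar x\,\bar a}\gamma+\frac{2\kappa^2\lambda^2\Delta^2\bar x^2}{\gamma^2}
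\le\frac{\bar a^2}{\gamma\Delta^2}\Big(1+\frac{2\kappa^2\lambda^2}\gamma\Big).
$$

The ratio in (3) is thus at least $n\Delta^2(\gamma-2\kappa^2\lambda^2)\ge\delta n\Delta^2$.

For part 3, let $|S|\le\delta n/2$. By (10),

$$
\frac{x(S)}n\le\frac{\delta\bar x}{2\gamma}+\|\xi\|\le\frac{\bar x}{\gamma}\Big(\frac\delta2+\lambda^2\sqrt{2/\gamma}\Big)<\frac{\bar x}2 .
$$

The last step uses $\lambda^2\sqrt{2/\gamma}\le2\sqrt2\,\varepsilon^{5/2}<\varepsilon/2$. Hence $x(S)<x(\mathcal I\setminus S)$, which implies (2). ∎

For a fixed ring and fixed parameters, the linear program of [5] for these matrices has $O(n)$ variables and constraints.

## VIII. Classification by the Mean Degree

**Theorem 8.1.** *Let $0<\tau<1/2$ and $0<\delta<1$.*

1. *Every finite Kasch ring satisfies (1). In particular,*
$$
\frac\tau3\Big(1+\frac1\mu\ln\frac1\tau\Big)\le r(\tau)\le K_0\,\tau\Big(1+\frac1\mu\ln\frac1\tau\Big).
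$$
2. *Every finite Kasch ring satisfies*
$$
r_G(\delta)\ge\delta+\frac{\delta}{12\mu}\ln\frac1\delta .
$$
3. *Along any sequence of finite Kasch rings, the three conditions $r(\tau)\to2\tau$, $\ r_G(\delta)\to\delta$ and $\mu\to\infty$ are equivalent.*

*Proof.*

1. Apply Theorem 3.4 with $\ell=1$, $t=\lfloor\tau n\rfloor$ and $s=2t$, and let $n\to\infty$. This gives the lower bound in (1). It implies the displayed lower bound because $\mu\ge1$. The upper bounds are Theorems 5.2 and 6.2.
2. If $w(H)\ge\delta n$ and $n$ is large, Lemma 2.1 allows us to apply Theorem 3.4 with $\ell=1$, $t=\lceil\delta n/4\rceil-1$ and $s=\lceil\delta n\rceil-1$.
3. By (1) and part 2, either of the first two conditions forces $\mu\to\infty$. The converse implications follow from Theorem 6.2, and from Theorem 7.3 with $\kappa=1$. ∎

## IX. Future Research

We have not optimized the constants. It remains to find the leading constant of $r(\tau)$ over large fields as $\tau\to0$. For fixed $\tau$, the gap to the Singleton bound lies between constant multiples of $\mu^{-1}$ and $\mu^{-1/14}$, and the true exponent is open. The value of $\mu_0$ in Theorem 7.3 is much larger than our lower bound requires.

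Theorem 3.4 uses the Kasch property to place pseudocodewords on every simple module, and we do not know the correct statement for other rings. Our results also leave open the corresponding classification for random errors, and the best pseudodistance for constellations such as $q$-ary PSK, where $\Delta_{\max}/\Delta$ grows with $q$.

## Appendix

### Proof of Proposition 4.2

First let $A=\mathbb Z_p$ for a prime $p$, and choose the matrices uniformly at random modulo $p$.

In part 1, the expected number of nonzero $u$ for which $Gu$ has weight at most $D/8$ is at most $p^{D/4}\binom D{D/8}p^{-7D/8}$. This is less than $1$, because $\binom D{D/8}\le(8\mathrm e)^{D/8}<2^{5D/8}$.

In part 2, use $h\lfloor\gamma\nu\rfloor+\nu+1$ rows. At most $2^\nu p^{h\lfloor\gamma\nu\rfloor}$ words have at most $\gamma\nu$ nonzero blocks. The expected number of nonzero such words in the kernel is at most $2^\nu p^{-\nu-1}<1$.

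By the Chinese remainder theorem, there are integer matrices which have the required property modulo every prime dividing $q$.

Suppose now that a nonzero word $u$ over some module $A$ violates one of the properties. Since $qu=0$, some integer multiple $u'$ of $u$ has prime order $p$ dividing $q$. The entries of $u'$ lie in a vector space over $\mathbb Z_p$. Apply to each entry one linear functional which does not vanish on all of them.

Both operations commute with integer matrices and preserve zero entries. We obtain a nonzero violating word over $\mathbb Z_p$, a contradiction. ∎

### Proof of Lemma 5.1

Choose the right endpoints of all edges independently and uniformly. Expose the $Ds$ edges of a set of $s\le2t$ positions one at a time. Each repeats an earlier endpoint with conditional probability at most $Ds/L=s/(2000t)$.

The probability that some set of size $s$ has at least $Ds/100$ repeats is therefore at most

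$$
\Big(\frac{\mathrm en}s\Big)^s\Big(\frac{100\,\mathrm e\,s}{2000\,t}\Big)^{Ds/100}
\le\Big[\frac{\mathrm en}s\Big(\frac s{2\mathrm et}\Big)^{D/100}\Big]^s
\le\Big[\frac{\mathrm en}{2t}\,\mathrm e^{-D/100}\Big]^s\le\mathrm e^{-s}.
$$

The sum over $s\ge1$ is less than $1$. ∎

## References

[1] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078.

[3] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] J. Feldman and C. Stein, "LP decoding achieves capacity," *Proc. SODA*, 2005.

[5] M. F. Flanagan, V. Skachek, E. Byrne, and M. Greferath, "Linear-programming decoding of nonbinary linear codes," arXiv:0804.4384.

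[6] M. C. Davey and D. J. C. MacKay, "Low density parity check codes over GF(q)," *IEEE Commun. Lett.*, vol. 2, 1998.

[7] C. A. Kelley, D. Sridhara, and J. Rosenthal, "Pseudocodeword weights for non-binary LDPC codes," *Proc. ISIT*, 2006.

[8] V. Skachek and M. F. Flanagan, "Lower bounds on the minimum pseudodistance for linear codes with q-ary PSK modulation over AWGN," arXiv:0803.3777.

[9] V. Skachek, "Correcting a fraction of errors in nonbinary expander codes with linear programming," arXiv:0906.1565.

[10] A. Apte, S. Chakrabarti, A. Gu, S. P. Jordan, O. Parekh, R. Shaydulin, J. Watkins, N. Yosri, and A. Zalcman, "Cycle codes and decoded quantum interferometry," arXiv:2609.40036.

[11] J. Zumbrägel, V. Skachek, and M. F. Flanagan, "On the pseudocodeword redundancy of binary linear codes," arXiv:1103.3641.

[12] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," *Proc. FOCS*, 1995.

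[13] V. Guruswami and P. Indyk, "Linear-time encodable/decodable codes with near-optimal rate," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] R. M. Roth and V. Skachek, "Improved nearly-MDS expander codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[15] F. G. Jeronimo, S. Srivastava, and M. Tulsiani, "List decoding of Tanner and expander amplified codes from distance certificates," *Proc. FOCS*, 2023.

[16] P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin, "On the locality of codeword symbols," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[18] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," *Proc. Allerton Conf.*, 2008.

[19] P. O. Vontobel and R. Koetter, "Lower bounds on the minimum pseudo-weight of linear codes," *Proc. ISIT*, 2004.

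[20] T. Kaufman and I. Oppenheim, "Construction of new local spectral high dimensional expanders," *Proc. STOC*, 2018.

[21] I. Dinur, P. Harsha, T. Kaufman, I. Livni Navon, and A. Ta-Shma, "List decoding with double samplers," *Proc. SODA*, 2019.

[22] G. D. Forney, R. Koetter, F. R. Kschischang, and A. Reznik, "On the effective weights of pseudocodewords for codes defined on graphs with cycles," in *Codes, Systems, and Graphical Models*, Springer, 2001.

[23] T. Y. Lam, *Lectures on Modules and Rings*, Springer, 1999.

[24] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.

[25] J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

[26] T. Y. Lam, *A First Course in Noncommutative Rings*, 2nd ed., Springer, 2001.

[27] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

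[28] P. Harsha and R. Saptharishi, "A note on the elementary HDX construction of Kaufman–Oppenheim," arXiv:1912.11225.
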